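# The Few Trees That Matter: The BART Posterior Between a Gaussian Process and the Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** As the number of trees $T$ grows, the prior of Bayesian Additive Regression Trees (BART) tends to a Gaussian process (GP). This limit has been used to argue that learning the trees adds little to BART's accuracy. We determine what the posterior does. For every tree prior and every dataset, once $T$ exceeds an effective dimension by a logarithmic factor, the full BART posterior is approximated by a GP posterior whose kernel is *learned* by an explicit convex program. The error bound is nonasymptotic and covers the trees, the fitted values, their covariance, and the marginal likelihood. The program's penalty interpolates between ridge and lasso. For smooth functions in fixed dimension, with the leaf variance tuned for minimax estimation, BART agrees to first order with the limiting GP and with random tree features. In high dimensions BART has a different many-tree limit: its posterior mean converges to a lasso over trees, with penalty level proportional to $\sqrt{T\log p}/n$ and an exact constant. There, a typical posterior tree is indistinguishable from a prior draw, yet BART can be consistent while the GP and random tree features do no better than a constant.

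***Keywords*** BART • Gaussian process • kernel learning • lasso

## 1 Introduction

Bayesian Additive Regression Trees (BART; Chipman et al., 2010) fits a regression function by a sum of $T$ small decision trees, with a prior on both the tree structures and the values in their leaves. It is among the most accurate general-purpose methods for prediction and causal inference (Hill et al., 2020). Yet it is hard to say what function BART fits. The posterior mean is an average over an enormous space of forests, and in practice it is available only through MCMC.

McCartan and Huang (2026) propose an appealing description. They prove that a symmetric-tree BART prior converges to a GP as $T\to\infty$. They also prove that ridge regression on *random tree features*, which are trees drawn from the prior and never updated, is minimax over the reproducing kernel Hilbert space (RKHS) of that GP. Their experiments suggest that updating the trees matters little when $T$ is large. Their theorems, however, concern the prior and unlearned trees, and leave open whether the BART *posterior* behaves like either. Experiments in which BART outperforms its GP counterpart suggest that it need not (Linero, 2017; Petrillo, 2024).

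We show that the many-tree posterior does behave like a GP, but with a kernel that depends on the responses. Identifying that kernel tells us when tree learning can be dropped, and what it accomplishes when it cannot.

### 1.1 Contributions

Our main result, in Section 3, reduces BART to a convex program. Each distribution $q$ over trees defines a kernel. The program picks the $q_*$ that best trades the fit of kernel ridge regression against $T$ times the Kullback–Leibler divergence from the tree prior. Theorem 3.1 shows that the posterior trees are nearly independent draws from $q_*$, and that BART nearly coincides with GP regression under the kernel of $q_*$. The number of trees required is the usual random-feature requirement, evaluated at that kernel. There is no assumption on the design, the responses, the dimension, or the tree prior. In particular, the original asymmetric prior of Chipman et al. (2010) is covered.

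Section 4 applies this result in fixed dimension. For smooth regression functions, full BART, the limiting GP, and random tree features differ by less than the minimax rate once $T$ exceeds $n^{1/3}$ by logarithmic factors. This proves the equivalence that McCartan and Huang observed empirically. With the same tuning, the equivalence fails for functions with jumps.

Section 5 establishes a new limit. When there are many irrelevant covariates, the BART posterior mean converges to a lasso over trees (Theorem 5.1). This happens although the leaves are Gaussian and splitting variables are chosen uniformly. The number of trees sets the penalty level, and we obtain the exact level at which the signal is lost. On a single step function, BART performs soft thresholding.

### 1.2 Related Work

We draw on three lines of research: (1) theory for the BART posterior, (2) penalized regression on tree features, and (3) mean-field descriptions of wide neural networks.

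Most BART theory bounds the rate at which the posterior contracts (Linero and Yang, 2018; Ročková and Saha, 2019; Ročková and van der Pas, 2020; Jeong and Ročková, 2023). Such bounds do not identify the estimator. Tan et al. (2024) describe which forests the posterior favors when the number of trees is fixed and the covariates are discrete. Chipman et al. (2010) observed that BART selects variables more sharply with fewer trees, and Linero (2018) modified the prior to encourage sparsity. Theorem 5.1 quantifies the selection that takes place without such a modification.

The highly adaptive lasso (Benkeser and van der Laan, 2016; see also Fang et al., 2021) and highly adaptive ridge (Schuler et al., 2024) place $\ell_1$ and $\ell_2$ penalties on products of step functions. Ki and Guntuboyina (2026) relate the $\ell_1$ penalty to the XGBoost objective, and McCartan and Huang relate the $\ell_2$ penalty to BART. We find that BART contains both, combined as in the lava estimator of Chernozhukov et al. (2017).

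Our convex program is an entropy-regularized form of multiple kernel learning, whose connection to the group lasso is well known (Bach, 2008). The objective itself is not new. Takakura and Suzuki (2024) obtain it from noisy gradient training of two-layer networks. Papagiannouli et al. (2026) derive a similar variational problem for Bayesian networks, with a fixed sample and a likelihood tempered by the width. Rubin et al. (2025) predict heuristically that a vanishing fraction of neurons can carry the signal, which is the mechanism in Section 5. Our comparison with a product measure follows the convexity argument of Nitanda (2024). The new difficulty is that an actual posterior contains a determinant that works against convexity, and it must be controlled with $T$ far smaller than $n$. To our knowledge, neither the resulting approximation nor the lasso limit has been established before.

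## 2 Setup

We observe $y\in\mathbb R^n$ at points $x_1,\dots,x_n\in[0,1]^p$. When convenient, a function $f$ is identified with its vector of values at these points. We write $\|f\|$ for the Euclidean norm, $\|f\|_n=n^{-1/2}\|f\|$, and $\|f\|_\rho$ for the $L^2$ norm under the covariate distribution $\rho$. Constants implicit in $\lesssim$ and $\asymp$ depend only on quantities that are held fixed.

### 2.1 Decision trees

A tree $t$ partitions $[0,1]^p$ into finitely many blocks, its leaves. Let $\Psi_t(x)$ be the vector of leaf indicators, and let $\boldsymbol\Psi_t$ be the matrix with rows $\Psi_t(x_i)^\top$. The tree prior $\pi$ is arbitrary until Section 4.

From then on we use *standard priors* with a fixed maximum depth $d^+$. Such a prior draws a shape from a fixed distribution. It then gives each decision rule an independent uniform variable and an independent uniform cutpoint. We write $|t|$ for the number of rules. There are two kinds.

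- In a *symmetric* prior, all nodes at a level share one rule, the cutpoint is uniform on $[0,1]$, and each depth $1,\dots,d^+$ has positive probability.
- In a *branching* prior, each internal node has its own rule, the cutpoint is uniform within the node's block, and every nontrivial shape of depth at most $d^+$ has positive probability. The depth-truncated prior of Chipman et al. (2010), with continuous cutpoints, is an example.

### 2.2 BART

We treat the model's noise variance as known and rescale it to one:

$$
y_i=g(x_i)+\xi_i,\qquad g=T^{-1/2}\sum_{j=1}^T\Psi_{t_j}^\top\mu_j,\qquad t_j\sim\pi,\quad \mu_j\sim\mathcal N(0,\sigma_\mu^2I),\quad \xi_i\sim\mathcal N(0,1),
$$

with independent trees and errors. Put $A_t=\sigma_\mu^2\boldsymbol\Psi_t\boldsymbol\Psi_t^\top$ and $a=n\sigma_\mu^2=\operatorname{tr}A_t$. The matrix $A_t$ depends only on how $t$ partitions the design points. In Section 3, maxima and sums over $t$ run over the partitions of positive prior probability.

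A distribution $q$ over trees defines the kernel

$$k_q(x,x')=\sigma_\mu^2\,\mathbb P_{t\sim q}(x\text{ and }x'\text{ share a leaf}).$$

Let $A_q=\int A_t\,dq$ and $M_q=I+A_q$. Under the prior $\mathrm{GP}(0,k_q)$, denote the posterior mean function by $\hat g_q$ and the marginal likelihood by $m_q(y)$. At the design points, the posterior has mean $y-M_q^{-1}y$ and covariance $C_q=I-M_q^{-1}$. The RKHS norm of a vector is given by $\|f\|_q^2=f^\top A_q^+f$, which we take to be infinite outside the range of $A_q$. Two quantities govern our bounds:

$$
F_q=1\vee\max_t\operatorname{tr}(M_q^{-1}A_t),\qquad R_q=\|\hat g_q\|_q^2=y^\top M_q^{-1}A_qM_q^{-1}y .
$$

The first is the largest leverage of a single tree, the sample version of the effective dimension used for random features (Rudi and Rosasco, 2017; McCartan and Huang, 2026). The second is the squared norm of the fit.

Given the forest $\mathbf t=(t_1,\dots,t_T)$, BART is exactly the GP whose $q$ is the empirical distribution of the trees. We mark that case with the subscript $\mathbf t$. The posterior of the forest is therefore

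$$
\Pi(d\mathbf t)\propto\det(M_{\mathbf t})^{-1/2}\exp\left(-\tfrac12y^\top M_{\mathbf t}^{-1}y\right)\pi^{\otimes T}(d\mathbf t).\tag{1}
$$

We compare three estimators. The BART posterior mean is $\hat g_{\mathrm{BART}}=\mathbb E_\Pi\,\hat g_{\mathbf t}$. The limiting GP gives $\hat g_\pi$. Random tree features give $\hat g_{\mathrm{RF}}=\hat g_{\mathbf t}$ with $\mathbf t\sim\pi^{\otimes T}$.

## 3 The BART posterior learns a kernel

In this section the data and the tree prior are arbitrary. We define the learned kernel, show that it describes the posterior, and then examine the penalty it induces. Proofs are in Appendix A.

### 3.1 Convex program

Consider the problem

$$
\min_q\ \tfrac12y^\top M_q^{-1}y+T\,\mathrm{KL}(q\,\|\,\pi).\tag{2}
$$

Its first term is the optimal value of kernel ridge regression with kernel $k_q$. The dual is a smooth, strongly convex problem in $n$ variables: minimize

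$$
J(r)=\tfrac12\|r\|^2-y^\top r+\Lambda(r),\qquad \Lambda(r)=T\log\int e^{s_t(r)}\,d\pi(t),\qquad s_t(r)=\frac{r^\top A_tr}{2T}.
$$

**Proposition 3.1.** *Problem (2) has a unique solution $q_*$. Writing a subscript $*$ for $q_*$, the minimizer of $J$ is $r_*=M_*^{-1}y$, the value of (2) is $-J(r_*)$, and*

$$
\frac{dq_*}{d\pi}(t)=\exp\{s_t(r_*)-\Lambda(r_*)/T\}.\tag{3}
$$

*Moreover, $0\le2\Lambda(r_*)\le R_*\le\|y\|^2$ and $F_*\le\min\{1\vee a,\ e^{R_*/(2T)}F_\pi\}$.*

The vector $r_*$ is the residual of the fit. Thus $q_*$ reweights each tree according to the squared sums of the residuals in its leaves.

### 3.2 Approximation result

**Theorem 3.1.** *For any tree prior and any data, suppose that $T\ge70F_*\log\{2nT(1+a)\}$. Let $\mathcal E=F_*(F_*+R_*)/T$. Then*

$$
\begin{aligned}
\mathrm{KL}(\Pi\,\|\,q_*^{\otimes T})+\mathbb E_\Pi\|\hat g_{\mathbf t}-\hat g_*\|^2&\le4\mathcal E,\\
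\mathbb E_\Pi\|C_{\mathbf t}-C_*\|_{\mathrm F}^2&\le104\,\mathcal E,\\
\left|\log m_{\mathrm{BART}}(y)-\log m_*(y)+T\,\mathrm{KL}(q_*\,\|\,\pi)\right|&\le2\mathcal E,
\end{aligned}
$$

*where $m_{\mathrm{BART}}$ is the marginal likelihood of BART. In particular, $\|\hat g_{\mathrm{BART}}-\hat g_*\|_n^2\le4\mathcal E/n$.*

*Proof sketch.* The tilt (3) exactly cancels the linear term in the expansion of $y^\top M_{\mathbf t}^{-1}y$ around $M_*$. Hence $\Pi$ has density proportional to $e^{-(H+L)/2}$ with respect to $q_*^{\otimes T}$. Here $H\ge0$ dominates the squared error in the fitted values, and $L=\log\det M_{\mathbf t}-\log\det M_*$.

The term $H$ only helps concentration. The term $L$ does not, since it rewards forests that miss directions of the kernel. We show that missing $k$ directions has probability exponentially small in $kT/F_*$, by applying a matrix Bernstein inequality on the $k$th exterior power of $\mathbb R^n$. This outweighs the reward for every $k$. ∎

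The usual bound on the mean squared error of kernel ridge regression has the form (effective dimension + squared norm)$/n$. The approximation error $\mathcal E/n$ has the same form, multiplied by $F_*/T$. The theorem also shows that conditioning on a single posterior forest gives almost the same fit as averaging over forests, as McCartan and Huang found in their first ablation.

### 3.3 Corresponding penalty

Let $\Omega(f)=\sup_r\{r^\top f-\Lambda(r)\}$. Since $\hat g_*=y-r_*=\nabla\Lambda(r_*)$, the fitted values solve

$$
\hat g_*=\arg\min_f\ \tfrac12\|y-f\|^2+\Omega(f).\tag{4}
$$

To describe $\Omega$, define the lasso-type norm $V(f)=\inf\{\sum_t\|\mu_t\|:f=\sum_t\boldsymbol\Psi_t\mu_t\}$. Let $\ell\ge1$ be such that every partition of the design points has prior probability either zero or at least $e^{-\ell}$.

**Proposition 3.2.** *With infima taken over decompositions $f=f_1+f_2$,*

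$$
\inf\left\{\frac{\|f_1\|_\pi^2}4+\frac{\sqrt{2T}}{\sigma_\mu}V(f_2)\right\}\le\Omega(f)\le\inf\left\{\|f_1\|_\pi^2+\frac{\sqrt{2T\ell}}{\sigma_\mu}V(f_2)+\frac{V(f_2)^2}{\sigma_\mu^2}\right\}.
$$

The last term is dominated by the preceding one whenever $V(f_2)\le\sigma_\mu\sqrt{2T\ell}$. So BART splits its fit into one part charged the ridge penalty of the limiting GP and another charged a lasso penalty. Sending $T\to\infty$ with the data fixed makes the second part infinitely expensive and leaves the GP. When $n$ and $p$ also grow, either part can dominate.

## 4 BART as a Gaussian process in fixed dimension

Fix $p$ and a symmetric standard prior with $d^+\ge p$. Let the $x_i$ be i.i.d. with a density bounded above and away from zero, and let $y_i=g_0(x_i)+\xi_i$ with independent standard normal errors.

McCartan and Huang (2026, Proposition 3.3) show that the RKHS of $k_\pi/\sigma_\mu^2$ is norm-equivalent to $S_1([0,1]^p)$, the $p$-fold tensor product of the first-order Sobolev space on $[0,1]$. Their random tree features attain the minimax rate $\varepsilon_n=n^{-1/3}(\log n)^{(p-1)/3}$ on this space, under a ridge penalty that corresponds to $\sigma_\mu^2\asymp1/(n\varepsilon_n^2)$. We use the same tuning.

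**Theorem 4.1.** *Let $\sigma_\mu^2\asymp1/(n\varepsilon_n^2)$ and $T\ge T_n:=n^{1/3}(\log n)^{4p+1}$.*

*(a) For every fixed $g_0\in S_1([0,1]^p)$,*

$$\|\hat g_{\mathrm{BART}}-\hat g_\pi\|_n+\|\hat g_{\mathrm{RF}}-\hat g_\pi\|_n=o_P(\varepsilon_n).$$

*(b) Suppose also that $T\asymp T_n$. Uniformly over $g_0(x)=\nu([0,x])$, where $\nu$ is a signed measure of total variation at most one,*

$$\|\hat g_{\mathrm{BART}}-g_0\|_n=O_P\left(n^{-1/3}(\log n)^{2p+1}\right).$$

*Conditionally on the design, $\hat g_\pi$ and $\hat g_{\mathrm{RF}}$ have worst-case root mean squared error $\gtrsim n^{-1/4}$ over this class, for any deterministic choice of $\sigma_\mu$ and $T$.*

Part (a) says that the three estimators are the same to first order, which is stronger than sharing a rate. The class in part (b) consists of functions of bounded Hardy–Krause variation and includes jumps. Its lower bound is the familiar limitation of linear estimators (Donoho and Johnstone, 1998), which BART escapes through the lasso part of its penalty. The proof is in Appendix B.

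## 5 BART converges to a lasso in high dimensions

We now let $p$ grow and use a standard prior of either kind. The observations are i.i.d. copies of $(X,Y)$, with $X$ uniform on $[0,1]^p$. Only the first $p_0$ covariates are relevant: the law of $Z=(X_1,\dots,X_{p_0},Y)$ is fixed, and $Z$ is independent of the other covariates. We assume $\mathbb EY^2<\infty$ and set $g_0=\mathbb E[Y\mid X]$. The errors need not be Gaussian.

The parameter that controls the limit is

$$\lambda_n=\frac{\sqrt{2T\log p}}{n\sigma_\mu}.$$

We assume that, for finite $\lambda,\sigma_\infty,\omega\ge0$,

$$
\lambda_n\to\lambda,\quad\sigma_\mu\to\sigma_\infty,\quad\frac Tn\to\infty,\quad\frac p{n^2}\to\infty,\quad\frac{\log(T/n)}{\log p}\to\omega,\quad\frac{(\log p)^3}{n\lambda_n^4}\to0.\tag{5}
$$

These conditions force $T\lesssim n^2$ and $\omega\le1/2$.

### 5.1 The tree lasso

For a finite sum of trees, define

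$$
\|f\|_{\mathrm{tree}}=\inf\Big\{\sum_j\sqrt{|t_j|-\omega}\;\|\mu_j\|\ :\ f=c+\sum_j\Psi_{t_j}^\top\mu_j\Big\},
$$

where the $t_j$ are nontrivial trees that the prior can generate. Up to constants depending on $d^+$, this is the $\ell_1$ norm of the leaf values studied by Ki and Guntuboyina (2026). Also set

$$
\kappa=\mathbb E_\pi\sum_{\text{leaves}}3^{-\mathrm{depth}(\text{leaf})},\qquad\tau^2=1+\sigma_\infty^2(1-\kappa).
$$

The number $\kappa\in(0,1)$ is the limiting probability that two independent points share a leaf. The *population tree lasso* minimizes

$$
\tfrac12\|g_0-f\|_\rho^2+\tau^2\lambda\|f\|_{\mathrm{tree}}\tag{6}
$$

over finite sums of trees in the relevant covariates. By strong convexity, all minimizing sequences converge in $L^2(\rho)$ to one function $f_\lambda$. If $\lambda=0$ and $p_0\le d^+$, then $f_\lambda=g_0$. For $\lambda>0$, the *sample tree lasso* $\hat f_\lambda$ is any minimizer of $\frac12\|y-f\|_n^2+\tau^2\lambda\|f\|_{\mathrm{tree}}$ over sums of trees in all $p$ covariates.

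### 5.2 Convergence result

**Theorem 5.1.** *Under (5),*

$$\|\hat g_{\mathrm{BART}}-f_\lambda\|_\rho\to0\quad\text{in probability}.$$

*If $\lambda>0$, then also $\|\hat g_{\mathrm{BART}}-\hat f_\lambda\|_\rho\to0$ in probability. Furthermore:*

*(a) Both $\|\hat g_\pi-g_0\|_\rho^2$ and $\|\hat g_{\mathrm{RF}}-g_0\|_\rho^2$ are at least $\operatorname{Var}g_0(X)-o_P(1)$.*

*(b) The posterior law of a single tree tends to $\pi$ in total variation distance, in probability.*

*Proof sketch.* Trees with $j$ rules on relevant covariates have prior probability of order $p^{-j}$. They contribute a negligible amount to $\Lambda(r)$ while $s_t(r)$ stays below $(j-\omega)\log p$, and an overwhelming amount beyond that level. In the limit they impose hard constraints on the leafwise sums of the residuals. These are the dual constraints of (6). The remaining trees act as extra independent noise, which raises the noise variance from $1$ to $\tau^2$. This identifies the limit of $\hat g_*$, and Theorem 3.1 transfers it to BART. ∎

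Under the default scaling, in which $\sigma_\mu$ is fixed, the theorem shows that BART with $d^+\ge p_0$ is consistent for

$$n^{3/2}\sqrt{\log p}\ll T\ll n^2/\log p.$$

At $T\asymp n^2/\log p$ it traces out the lasso path. The limit is constant exactly when

$$
\tau^2\lambda\ge\sup_t\frac{\|\mathbb E[(Y-\mathbb EY)\Psi_t(X)]\|}{\sqrt{|t|-\omega}} .
$$

With a smaller $\sigma_\mu$, the same path appears for $T$ only slightly larger than $n$.

For example, let $g_0(x)=\beta\operatorname{sign}(x_1-\frac12)$ with $\beta>0$. Every partition satisfies $\|\mathbb E[\operatorname{sign}(X_1-\frac12)\Psi_t]\|^2\le\frac12$, with equality for the single split at $\frac12$. It follows that

$$
f_\lambda(x)=\left(\beta-\tau^2\lambda\sqrt{2(1-\omega)}\right)_+\operatorname{sign}(x_1-\tfrac12).
$$

So BART soft-thresholds $\beta$ at the level $2\tau^2\sqrt{T\log(np/T)}/(n\sigma_\mu)$.

Parts (a) and (b) show why inspecting posterior trees can mislead. The law of a tree differs from the prior by a vanishing amount, but that difference accounts for all of the predictive power.

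## 6 Discussion

With many trees, BART approximately solves a convex kernel-learning problem. The GP limit describes its solution when the signal is cheap under the prior kernel. The lasso limit describes it when the signal is visible only to rare trees. This reconciles evidence that tree learning is dispensable with evidence that BART beats its GP limit.

Our results have limits. They concern the exact posterior with a fixed noise variance, rather than the output of a finite MCMC run. Theorem 3.1 says nothing when $T$ is below the effective dimension, as can happen with 200 trees and a large sample. Theorem 4.1 is stated in the empirical norm, and the exact constants in Theorem 5.1 use independent covariates and $p\gg n^2$.

Two directions seem promising. On the theoretical side, the marginal likelihood approximation offers a route to hierarchical priors, including the Dirichlet prior of Linero (2018). On the practical side, replacing $\pi$ in $J$ by a large sample of prior trees gives a convex penalty for random tree features. We have not tested this estimator, and it would be useful to learn how much of the empirical gap to full BART it closes.

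## References

Bach, F. (2008). Consistency of the group lasso and multiple kernel learning. *Journal of Machine Learning Research* 9.

Benkeser, D. and van der Laan, M. (2016). The highly adaptive lasso estimator. *IEEE International Conference on Data Science and Advanced Analytics*.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chernozhukov, V., Hansen, C., and Liao, Y. (2017). A lava attack on the recovery of sums of dense and sparse signals. *Annals of Statistics* 45.

Chipman, H., George, E., and McCulloch, R. (2010). BART: Bayesian additive regression trees. *Annals of Applied Statistics* 4.

Donoho, D. and Johnstone, I. (1998). Minimax estimation via wavelet shrinkage. *Annals of Statistics* 26.

Fang, B., Guntuboyina, A., and Sen, B. (2021). Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy–Krause variation. *Annals of Statistics* 49.

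Hill, J., Linero, A., and Murray, J. (2020). Bayesian additive regression trees: A review and look forward. *Annual Review of Statistics and Its Application* 7.

Jeong, S. and Ročková, V. (2023). The art of BART: Minimax optimality over nonhomogeneous smoothness in high dimension. *Journal of Machine Learning Research* 24.

Ki, D. and Guntuboyina, A. (2026). What functions does XGBoost learn? arXiv:2601.05444.

Linero, A. (2017). A review of tree-based Bayesian methods. *Communications for Statistical Applications and Methods* 24.

Linero, A. (2018). Bayesian regression trees for high-dimensional prediction and variable selection. *Journal of the American Statistical Association* 113.

Linero, A. and Yang, Y. (2018). Bayesian regression tree ensembles that adapt to smoothness and sparsity. *Journal of the Royal Statistical Society B* 80.

McCartan, C. and Huang, M. (2026). Seeing the forest for the trees: The Gaussian process limit of BART. arXiv:2607.28844.

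Nitanda, A. (2024). Improved particle approximation error for mean field neural networks. *NeurIPS*.

Papagiannouli, K., Trevisan, D., and Zito, G. P. (2026). Beyond NNGP: Large deviations and feature learning in Bayesian neural networks. arXiv:2602.22925.

Petrillo, G. (2024). On the Gaussian process limit of Bayesian additive regression trees. arXiv:2410.20289.

Ročková, V. and Saha, E. (2019). On theory for BART. *AISTATS*.

Ročková, V. and van der Pas, S. (2020). Posterior concentration for Bayesian regression trees and forests. *Annals of Statistics* 48.

Rubin, N., Davidovich, O., and Ringel, Z. (2025). Mitigating the curse of detail: Scaling arguments for feature learning and sample complexity. arXiv:2512.04165.

Rudi, A. and Rosasco, L. (2017). Generalization properties of learning with random features. *NeurIPS*.

Schuler, A., Wang, M., Hagemeister, A., and van der Laan, M. (2024). Highly adaptive ridge. arXiv:2410.02680.

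Takakura, S. and Suzuki, T. (2024). Mean-field analysis on two-layer neural networks from a kernel perspective. *ICML*.

Tan, Y. S., Ronen, O., Saarinen, T., and Yu, B. (2024). On the computational efficiency of Bayesian additive regression trees: An asymptotic analysis. arXiv:2406.19958.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.

## A Kernel learning proofs

We use three standard inequalities. The first two are in Boucheron et al. (2013), and the third is Theorem 1.4 of Tropp (2012).

- *Donsker–Varadhan.* $\mathbb E_PU\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^U$.
- *Bounded differences.* If $U$ is a function of $T$ independent variables and changing any one of them changes $U$ by at most $c$, then $\log\mathbb Ee^{U-\mathbb EU}\le Tc^2/8$.
- *Matrix Bernstein.* Let $W_j$ be independent, centered, symmetric $d\times d$ matrices with $\lambda_{\max}(W_j)\le b$ and $\|\sum_j\mathbb EW_j^2\|_{\mathrm{op}}\le v$. Then $\mathbb P\{\lambda_{\max}(\sum_jW_j)\ge u\}\le d\exp\{-u^2/(2v+2bu/3)\}$.

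### A.1 Proof of Proposition 3.1

The function $J$ is strictly convex and coercive. Let $r_*$ be its minimizer and define $q_*$ by (3). The equation $\nabla J(r_*)=0$ reads $y=M_*r_*$. For any $q\ll\pi$,

$$
\begin{aligned}
\tfrac12y^\top M_q^{-1}y&\ge y^\top r_*-\tfrac12r_*^\top M_qr_*,\\
T\,\mathrm{KL}(q\|\pi)&=T\,\mathrm{KL}(q\|q_*)+\tfrac12r_*^\top A_qr_*-\Lambda(r_*),
\end{aligned}
$$

with equality in the first line at $q=q_*$. Adding the lines shows that the objective in (2) is at least $-J(r_*)+T\,\mathrm{KL}(q\|q_*)$, with equality at $q_*$. This proves optimality and uniqueness.

The second line at $q=q_*$ gives $2\Lambda(r_*)\le R_*$. The bounds $\Lambda\ge0$, $R_*\le\|y\|^2$ and $F_*\le1\vee a$ follow from the definitions. Finally, (3) gives $q_*\ge e^{-R_*/(2T)}\pi$. Hence $M_*\succeq e^{-R_*/(2T)}M_\pi$, which gives the other bound on $F_*$. ∎

### A.2 Proof of Theorem 3.1

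We first study independent trees from any $q\ll\pi$. Write $M=M_q$, $F=F_q$, $R=R_q$ and $r=M^{-1}y$, and assume $T\ge70F\log\{2nT(1+a)\}$. Define

$$
B_j=M^{-1/2}A_{t_j}M^{-1/2},\qquad B=I-M^{-1},\qquad\Delta=\frac1T\sum_{j=1}^TB_j-B,\qquad w=M^{1/2}r.
$$

Then $\operatorname{tr}B_j\le F$, $\mathbb E_qB_j=B\preceq I$ and $w^\top Bw=R$. Also

$$I+\Delta=M^{-1/2}M_{\mathbf t}M^{-1/2}\succeq(1+a)^{-1}I.$$

With $\delta=M_{\mathbf t}^{-1}y-r$, set

$$
H=\delta^\top M_{\mathbf t}\delta=w^\top\Delta(I+\Delta)^{-1}\Delta w,\qquad L=\log\det(I+\Delta).
$$

Note that $H\ge\|\delta\|^2=\|\hat g_{\mathbf t}-\hat g_q\|^2$.

**Lemma A.1.** *Let $N$ be the number of eigenvalues of $\Delta$ below $-1/4$. Under $q^{\otimes T}$, $\mathbb P(N\ge k)\le\theta^k$ for all $k\ge1$, where $\theta=1/\{4T(1+a)^2\}$.*

*Proof.* We may assume $k\le n$. For a symmetric matrix $G$, let $G^{[k]}$ act on $\bigwedge^k\mathbb R^n$ by

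$$v_1\wedge\dots\wedge v_k\mapsto\sum_i v_1\wedge\dots\wedge Gv_i\wedge\dots\wedge v_k.$$

This operator is symmetric and linear in $G$. Its eigenvalues are the sums of $k$ eigenvalues of $G$ with distinct indices. Hence $0\preceq B_j^{[k]}\preceq FI$ and $0\preceq B^{[k]}\preceq\min(k,F)I$.

The centered matrices $W_j=B^{[k]}-B_j^{[k]}$ therefore satisfy $\lambda_{\max}(W_j)\le F$ and $\mathbb EW_j^2\preceq FB^{[k]}\preceq FkI$. If $N\ge k$, then $\lambda_{\max}(\sum_jW_j)\ge Tk/4$. By matrix Bernstein, this has probability at most

$$
\binom nk\exp\left(-\frac{T^2k^2/16}{2TFk+TFk/6}\right)\le\left(ne^{-T/(35F)}\right)^k\le\theta^k.\qquad∎
$$

**Lemma A.2.** *Under $q^{\otimes T}$, we have $\mathbb EH\le3FR/T$ and $\log\mathbb Ee^{-L}\le4F^2/T$.*

*Proof.* Since $B_1^2\preceq FB_1$, we have $\mathbb E\|(B_1-B)w\|^2\le FR$, and so $\mathbb E\|\Delta w\|^2\le FR/T$. Let $\mathcal A=\{\lambda_{\min}(\Delta)<-1/2\}$. Outside $\mathcal A$ we have $H\le2\|\Delta w\|^2$, and everywhere we have $H\le(1+a)\|\Delta w\|^2$.

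Form $\Delta'$ by replacing $t_1$ with an independent copy. Then $\|\Delta-\Delta'\|_{\mathrm{op}}\le F/T\le1/4$. So $\mathcal A$ implies $\lambda_{\min}(\Delta')<-1/4$, an event independent of $t_1$ with probability at most $\theta$. By convexity and exchangeability,

$$\mathbb E[\|\Delta w\|^2\mathbf 1_{\mathcal A}]\le\mathbb E[\|(B_1-B)w\|^2\mathbf 1_{\mathcal A}]\le FR\theta.$$

Thus $\mathbb EH\le2FR/T+(1+a)\theta FR\le3FR/T$.

For the determinant, let $\varphi(x)=-\log(1+x)$ for $x\ge-1/2$, extended to the left by its tangent line. Then $\varphi$ is decreasing and 2-Lipschitz, and $\varphi(x)\le-x+2x^2$. Put $U=\operatorname{tr}\varphi(\Delta)$. An eigenvalue $x<-1/2$ of $\Delta$ has $\varphi(x)\ge0$ and $-\log(1+x)\le\log(1+a)$. Therefore

$$-L\le U+N\log(1+a).$$

We have $\mathbb EU\le2\mathbb E\|\Delta\|_{\mathrm F}^2\le2F^2/T$. Adding $B_j/T$ to a symmetric matrix weakly raises each ordered eigenvalue, by a total of at most $F/T$. So changing one tree changes $U$ by at most $2F/T$, and bounded differences gives $\log\mathbb Ee^{2U}\le6F^2/T$. Lemma A.1 gives

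$$\mathbb E(1+a)^{2N}\le1+\sum_{k\ge1}(4T)^{-k}\le1+1/T.$$

By Cauchy–Schwarz, $\log\mathbb Ee^{-L}\le3F^2/T+1/(2T)\le4F^2/T$. ∎

*Proof of Theorem 3.1.* Take $q=q_*$ and $Q=q_*^{\otimes T}$. Expanding $H$ gives

$$y^\top M_{\mathbf t}^{-1}y=2y^\top r-\|r\|^2-2\sum_js_{t_j}(r)+H.$$

Substituting into (1) and using (3), we obtain

$$
\frac{d\Pi}{dQ}=\frac{e^{-(H+L)/2}}{\mathcal Z},\qquad m_{\mathrm{BART}}(y)=m_*(y)\,e^{-T\,\mathrm{KL}(q_*\|\pi)}\,\mathcal Z,\qquad\mathcal Z=\mathbb E_Qe^{-(H+L)/2}.
$$

*Marginal likelihood.* Since $L\le\operatorname{tr}\Delta$, we have $\mathbb E_QL\le0$. Jensen's inequality, $H\ge0$ and Lemma A.2 give

$$-\frac{3FR}{2T}\le\log\mathcal Z\le\frac12\log\mathbb E_Qe^{-L}\le\frac{2F^2}T.$$

*Trees and fitted values.* Let $K=\mathrm{KL}(\Pi\|Q)$. The formula for the density gives

$$2K+\mathbb E_\Pi H=\mathbb E_\Pi(-L)-2\log\mathcal Z.$$

By Donsker–Varadhan, $\mathbb E_\Pi(-L)\le K+4F^2/T$. Hence

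$$K+\mathbb E_\Pi H\le(4F^2+3FR)/T\le4\mathcal E.\tag{7}$$

*Covariance.* The matrix $G=C_{\mathbf t}-C_*=M^{-1/2}\Delta(I+\Delta)^{-1}M^{-1/2}$ has operator norm at most one. Split it as $G_1+G_2$, where $G_2$ comes from the eigenvalues of $\Delta$ below $-1/2$. Evaluating $G$ on $\ker G_2$ and on its orthogonal complement gives $\|G\|_{\mathrm F}^2\le\|G_1\|_{\mathrm F}^2+\operatorname{rank}G_2$. Summing over the eigenvalues $x$ of $\Delta$,

$$
\|G\|_{\mathrm F}^2\le\sum_x\min\left\{1,\frac{x^2}{(1+x)^2}\right\}\le8\sum_x\{x-\log(1+x)\}=8(\operatorname{tr}\Delta-L).
$$

Here we used that $x-\log(1+x)$ is at least $x^2/2$ for $x\le0$ and at least $x^2/\{2(1+x)\}$ for $x\ge0$. Donsker–Varadhan and bounded differences give $\mathbb E_\Pi\operatorname{tr}\Delta\le K+F^2/(8T)$. Together with the bound on $\mathbb E_\Pi(-L)$, this yields $\mathbb E_\Pi(\operatorname{tr}\Delta-L)\le13\mathcal E$. ∎

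### A.3 Proof of Proposition 3.2

Let $\mathcal D=\{r:\max_t\|\boldsymbol\Psi_t^\top r\|\le\sqrt{2T}/\sigma_\mu\}$. On $\mathcal D$ we have $s_t\le1$, so $e^{s_t}\le1+2s_t$ and $\Lambda(r)\le r^\top A_\pi r$. Thus $\Lambda$ is at most the sum of this quadratic and the convex indicator of $\mathcal D$. The conjugate of that sum is the infimal convolution of the two conjugates, which is the stated lower bound.

For the upper bound, write $f_2=\sum_t\boldsymbol\Psi_t\mu_t$ with $\sum_t\|\mu_t\|=V>0$. The case $f_2=0$ follows from $\Lambda(r)\ge\frac12r^\top A_\pi r$. Let $q_0$ choose partition $t$ with probability $\|\mu_t\|/V$ and then draw from $\pi$ conditioned on that partition. Then $\mathrm{KL}(q_0\|\pi)\le\ell$, and Cauchy–Schwarz gives

$$(r^\top f_2)^2\le V^2\sigma_\mu^{-2}\,r^\top A_{q_0}r.$$

For $q=(1-\eta)\pi+\eta q_0$ with $0<\eta\le1/2$, Donsker–Varadhan and convexity of KL give $\Lambda(r)\ge\frac12r^\top A_qr-T\eta\ell$. Maximizing separately the terms involving $f_1$ and $f_2$,

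$$\Omega(f)\le\|f_1\|_\pi^2+\frac{V^2}{2\eta\sigma_\mu^2}+T\eta\ell.$$

Choose $\eta=\min\{1/2,\,V/(\sigma_\mu\sqrt{2T\ell})\}$. ∎

## B Fixed dimension proofs

Write $b_n=n^{1/3}(\log n)^{2p}$. Then $\sigma_\mu^{-2}\lesssim b_n$, $b_n\log n=o(T_n)$ and $b_n^2/T_n=o(n\varepsilon_n^2)$.

### B.1 Preliminary results

The first lemma is a sample counterpart of the population leverage bound of McCartan and Huang (2026), with a less precise logarithm.

**Lemma B.1.** $F_\pi=O_P(b_n)$.

*Proof.* A tree has boundedly many leaves, and on the design each leaf indicator is a signed sum of at most $2^p$ orthant indicators $\psi(x)=\mathbf 1\{x\ge z\}$. It therefore suffices to bound, uniformly in $z$,

$$
\sigma_\mu^2\,\psi^\top M_\pi^{-1}\psi=\sigma_\mu^2\min_h\{\|\psi-h\|^2+\|h\|_\pi^2\}\lesssim\inf_h\{a\|\psi-h\|_n^2+\|h\|_{S_1}^2\}.
$$

We use a sparse-grid approximation. Define the ramps $\theta_{vj}(u)=\min\{1,(1+2^j(u-z_v))_+\}$. Set $\phi_{v0}=\theta_{v0}$, and $\phi_{vj}=\theta_{vj}-\theta_{v,j-1}$ for $j\ge1$. Then $\sum_j\phi_{vj}=\mathbf 1\{u\ge z_v\}$ and $\sum_j|\phi_{vj}|\le2$. The squared Sobolev norm of $\phi_{vj}$ is $O(2^j)$. These functions are supported in nested intervals of length at most $2^{1-j}$.

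Choose $m$ with $2^m\asymp n^{1/3}$ and let

$$h(x)=\sum_{j_1+\dots+j_p\le m}\ \prod_v\phi_{vj_v}(x_v).$$

Then $\|h\|_{S_1}^2\lesssim m^{2p}2^m\lesssim b_n$. The difference $\psi-h$ is bounded by $2^p$. By nesting, it vanishes outside $O(m^p)$ boxes, indexed by $j_1+\dots+j_p=m+1$, each of volume $O(2^{-m})$. Boxes form a VC class, so the empirical measure of every such box is $O(2^{-m})+O_P(n^{-1/2})$, uniformly. Since $a\lesssim n^{2/3}$, it follows that $a\|\psi-h\|_n^2=O_P(b_n)$. ∎

**Lemma B.2.** *If $T\ge8F_\pi$, then $\mathbb E_\xi\left[\|\hat g_*-g_0\|^2+R_*/2\right]\le3\Omega(g_0)+9F_\pi$.*

*Proof.* The optimality condition for (4) gives

$$\Omega(\hat g_*)+\|\hat g_*-g_0\|^2\le\Omega(g_0)+\xi^\top(\hat g_*-g_0).$$

Write $\xi=\xi'+\xi''$ with $\xi''=M_\pi^{-1}\xi$. The contribution of $\xi'$ is at most $\frac12\|\xi'\|^2+\frac12\|\hat g_*-g_0\|^2$. Since $\Lambda$ is even, $|f^\top\xi''|\le\frac12\Omega(f)+\frac12\Lambda(2\xi'')$ for every $f$. Therefore

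$$\Omega(\hat g_*)+\|\hat g_*-g_0\|^2\le3\Omega(g_0)+\|\xi'\|^2+2\Lambda(2\xi'').$$

We have $\mathbb E\|\xi'\|^2\le\operatorname{tr}(M_\pi^{-1}A_\pi)\le F_\pi$. The variable $\xi''^\top A_t\xi''$ is a nonnegative combination of $\chi_1^2$ variables with total weight at most $F_\pi$. By Jensen's inequality,

$$\mathbb E\Lambda(2\xi'')\le T\log\mathbb Ee^{2F_\pi\chi_1^2/T}=-\tfrac T2\log(1-4F_\pi/T)\le4F_\pi.$$

Finally, $\Omega(\hat g_*)=r_*^\top\hat g_*-\Lambda(r_*)\ge R_*/2$. ∎

### B.2 Proof of Theorem 4.1

*Part (a).* Here $\Omega(g_0)\le\|g_0\|_\pi^2\lesssim\sigma_\mu^{-2}$. Lemmas B.1 and B.2 give $R_*=O_P(b_n)$, and Proposition 3.1 then gives $F_*=O_P(b_n)$. So Theorem 3.1 applies with probability tending to one, and

$$\|\hat g_{\mathrm{BART}}-\hat g_*\|^2=O_P(b_n^2/T)=o_P(n\varepsilon_n^2).$$

Likewise $\mathbb E_\xi R_\pi\le\|g_0\|_\pi^2+F_\pi$. Lemma A.2 with $q=\pi$ thus gives $\|\hat g_{\mathrm{RF}}-\hat g_\pi\|^2=o_P(n\varepsilon_n^2)$.

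It remains to compare $\hat g_*$ and $\hat g_\pi$. Put $r_\pi=M_\pi^{-1}y$ and $\Phi(r)=\Lambda(r)-\frac12r^\top A_\pi r\ge0$. Up to a constant, $J(r)=\frac12(r-r_\pi)^\top M_\pi(r-r_\pi)+\Phi(r)$. So for every $r$,

$$\|\hat g_*-\hat g_\pi\|^2\le(r-r_\pi)^\top M_\pi(r-r_\pi)+2\Phi(r).\tag{8}$$

Let $\mathcal H$ be the RKHS of $\bar k=k_\pi/\sigma_\mu^2$. The functions $\int\bar k(\cdot,x)u(x)\,d\rho(x)$ with $u$ bounded are dense in $\mathcal H$, because an element orthogonal to all of them is continuous and vanishes almost everywhere. Fix $\eta>0$ and choose $u$ so that this function is within $\eta$ of $g_0$. By the law of large numbers, $f=n^{-1}\sum_i\bar k(\cdot,x_i)u(x_i)$ satisfies $\|f-g_0\|_{\mathcal H}\le\eta+o_P(1)$.

Take $r=\xi''+u/a$, with $\xi''$ as in Lemma B.2. Then $M_\pi(r_\pi-r)=g_0-f-u/a$. Since $a\to\infty$, the first term in (8) is at most

$$2\|g_0-f\|_\pi^2+2\|u/a\|^2\le\sigma_\mu^{-2}\{2\eta^2+o_P(1)\}.$$

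For the second term, $\Phi(r)\le T\int s_t(r)^2e^{s_t(r)}d\pi$ and

$$s_t(r)\le\left(\xi''^\top A_t\xi''+\|u\|_\infty^2\sigma_\mu^{-2}\right)/T.$$

The same comparison with $F_\pi\chi_1^2$ gives $\mathbb E_\xi\Phi(r)=O_P(b_n^2/T)=o_P(n\varepsilon_n^2)$. As $\eta$ is arbitrary and $\sigma_\mu^{-2}\asymp n\varepsilon_n^2$, part (a) follows.

*Part (b).* With probability tending to one, in every coordinate the design values and the endpoints $0,1$ are at least $n^{-3}$ apart. We may then take $\ell\lesssim\log n$. On the design, every nonempty orthant is a leaf of a partition with positive prior probability, so $V(g_0)\le1$. Proposition 3.2 gives

$$\Omega(g_0)\lesssim\sqrt{T\log n}/\sigma_\mu+\sigma_\mu^{-2}\lesssim T.$$

By Lemma B.2, $\|\hat g_*-g_0\|^2+R_*=O_P(T)$. Hence $F_*=O_P(b_n)$ and $\mathcal E=O_P(b_n)$. Theorem 3.1 now yields $\|\hat g_{\mathrm{BART}}-g_0\|_n^2=O_P(T/n)$, uniformly in $\nu$.

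For the lower bound, order the observations by their first coordinate. Consider the $n$ step functions with values $\mathbf 1\{i\ge k\}$, and let $\Gamma_{ij}=\min(i,j)/n$. The squared error of a linear fit $Gy$, averaged over these functions and the noise, is

$$\|G\|_{\mathrm F}^2+\operatorname{tr}\{(I-G)\Gamma(I-G)^\top\}\ge\operatorname{tr}\{\Gamma(I+\Gamma)^{-1}\}.$$

The $j$th eigenvalue of $\Gamma$ has order $n/j^2$, so the right side is $\gtrsim\sqrt n$. The bound holds for each $G$, and hence also on average over random trees. ∎

## C Lasso limit proofs

Write $\mathbb P_n$ for the sample average, $\langle\cdot,\cdot\rangle_n$ for the corresponding inner product, and

$$\zeta=\frac{\log p}{\lambda_n^2}=\frac{n^2\sigma_\mu^2}{2T},\qquad\gamma=\sqrt{\frac{\log p}n}.$$

Then $s_t(r)=\zeta\|\mathbb P_n[r\Psi_t]\|^2$ and $a/T=2\zeta/n$. Assumption (5) gives

$$\zeta\to\infty,\qquad a\to\infty,\qquad\zeta\gamma\to0,\qquad\zeta^2/n\to0,\qquad\gamma/\lambda_n\to0.$$

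Since $F_*\le1\vee a$ and $R_*\le\|y\|^2=O_P(n)$, Theorem 3.1 applies for large $n$, with $\mathcal E=O_P(\zeta)$. We also use $\|r_*\|\le\|y\|$ repeatedly.

### C.1 Preliminary results

**Lemma C.1.** *Let $e=(Y-f_\lambda(X))/\tau^2$. Then $\mathbb Ee=0$, and the following hold.*

*(i) A tree with $j$ rules on relevant covariates satisfies $\|\mathbb E[e\Psi_t]\|\le\lambda\sqrt{(j-\omega)_+}$.*

*(ii) For every $\eta>0$, some finite sum of trees $f$ in the relevant covariates satisfies $\|f-f_\lambda\|_\rho\le\eta$ and $\lambda\|f\|_{\mathrm{tree}}\le\mathbb E[ef_\lambda]+\eta$.*

*Proof.* Take a minimizing sequence for (6). It converges to $f_\lambda$, so its penalties converge as well. No perturbation of the sequence can lower the limiting objective. Adding a small constant gives $\mathbb Ee=0$. Adding a small multiple of $\Psi_t^\top\mu$ gives (i) for trees that use only relevant covariates. Multiplying the sequence by a factor slightly below one gives (ii).

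For a general tree, condition on the irrelevant covariates. What remains is either trivial or a tree of the same kind with at most $j$ rules. Its leaves correspond to distinct leaves of $t$, and the law of $Z$ is unchanged. So (i) holds conditionally, and Jensen's inequality removes the conditioning. ∎

Let $W(f)$ be the least total variation of a signed mixture of leaf indicators and the constant function that represents $f$. Then $\|f\|_\infty\le W(f)$, and $W(\Psi_t^\top\mu)\lesssim\|\mu\|$ because the depth is bounded.

**Lemma C.2.** *We have $\sup_t\|(\mathbb P_n-\mathbb E)[e\Psi_t]\|=O_P(\gamma)$. Uniformly in $f$,*

$$\left|\|f\|_\rho^2-\|f\|_n^2\right|\le W(f)^2\,O_P(\gamma).$$

*Proof.* Intersections $S$ of at most $2d^+$ coordinate half-spaces pick out $(np)^{O(1)}$ subsets of the sample. For a fixed square-integrable $h(Z)$, symmetrization and the sub-Gaussian maximal inequality give

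$$\mathbb E\sup_S|(\mathbb P_n-\mathbb E)[h\mathbf 1_S]|\lesssim\gamma\,(\mathbb Eh^2)^{1/2}.$$

Take $h=e$ for the first claim. For the second, take $h=1$ and expand $f^2$ as a mixture of products of two indicators. ∎

**Lemma C.3.** *Let $\bar k=k_\pi/\sigma_\mu^2$. Then*

$$
\left\|\sigma_\mu^{-2}A_\pi-\kappa\mathbf 1\mathbf 1^\top-(1-\kappa)I\right\|_{\mathrm F}=o_P(1),\qquad\sum_{i=1}^n\|\bar k(\cdot,x_i)-\kappa\|_\rho^2=o_P(1/n).
$$

*Proof.* Let $X,X'$ be independent and uniform. Resampling the pair $(X_v,X'_v)$ changes $\bar k(X,X')$ by at most the prior probability that a tree uses variable $v$, which is $O(1/p)$. By the Efron–Stein inequality, its variance is $O(1/p)$.

A tree's variables are distinct with probability $1-O(1/p)$. In that case, each rule sends both points to a specified side with probability $1/3$, independently of the other rules. So the mean is $\kappa+O(1/p)$, and $\mathbb E\{\bar k(X,X')-\kappa\}^2=O(1/p)$. Both claims follow from $\bar k(x,x)=1$ and $n^2/p\to0$. ∎

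### C.2 Proof of Theorem 5.1

*Step 1: an upper bound on $J(r_*)$.* Fix $\eta\in(0,1)$ and let $r$ have entries $r_i=(1-\eta)(e_i-\mathbb P_ne)$. By Lemmas C.1 and C.2, uniformly over trees with $j$ relevant rules,

$$s_t(r)\le\zeta\left\{(1-\eta)\lambda\sqrt{(j-\omega)_+}+O_P(\gamma)\right\}^2.$$

For $j=0$ this is $o_P(1)$, so $e^{s_t}-1\le(1+o_P(1))s_t$. For $j\ge1$ it is at most $(1-\eta)(j-\omega)\log p$ with probability tending to one. Such trees have prior probability $O(p^{-j})$, and $j-\omega\ge1/2$. Their total contribution to $T\int e^{s_t}d\pi$ is therefore

$$O(Tp^{-\omega-\eta/2})=np^{-\eta/2+o(1)}=o(n).$$

Since $\Lambda(r)\le T\int(e^{s_t}-1)\,d\pi$, we get $\Lambda(r)\le(\frac12+o_P(1))\,r^\top A_\pi r+o_P(n)$. Now $\mathbf 1^\top r=0$, so Lemma C.3 gives

$$J(r)/n\le\tfrac{\tau^2}2\|r\|_n^2-\langle y,r\rangle_n+o_P(1).$$

Use $Y=\tau^2e+f_\lambda$ and let $\eta\downarrow0$. This gives

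$$J(r_*)/n\le-\tfrac{\tau^2}2\mathbb Ee^2-\mathbb E[ef_\lambda]+o_P(1).\tag{9}$$

*Step 2: $r_*$ obeys the lasso constraints.* We have $\frac12r_*^\top A_\pi r_*\le\Lambda(r_*)=O_P(n)$. By Lemma C.3, $(\mathbb P_nr_*)^2=O_P(1/a)=o_P(1)$.

Fix a nontrivial tree $t$ in the relevant covariates. Let $\mathcal U$ consist of the trees with the same shape and variables whose cutpoints are within $\eta$ of those of $t$. Then $\pi(\mathcal U)\ge c_\eta p^{-|t|}$ for some $c_\eta>0$. Since all $s_{t'}$ are nonnegative and $n/T\to0$,

$$\pi(\mathcal U)\Big\{\exp\Big(\inf_{t'\in\mathcal U}s_{t'}(r_*)\Big)-1\Big\}\le e^{\Lambda(r_*)/T}-1=O_P(n/T).$$

Hence $\inf_{\mathcal U}s_{t'}(r_*)\le(|t|-\omega+o_P(1))\log p$.

For $t'\in\mathcal U$, the functions $\Psi_{t'}$ and $\Psi_t$ agree outside a fixed union of slabs of volume $O(\eta)$. By Cauchy–Schwarz, $\|\mathbb P_n[r_*(\Psi_{t'}-\Psi_t)]\|\le O(\sqrt\eta)+o_P(1)$, uniformly over $\mathcal U$. Letting $\eta\downarrow0$,

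$$\|\mathbb P_n[r_*\Psi_t]\|\le\lambda\sqrt{|t|-\omega}+o_P(1).$$

Thus $\langle f,r_*\rangle_n\le\lambda\|f\|_{\mathrm{tree}}+o_P(1)$ for each fixed finite sum of trees in the relevant covariates. Lemma C.1(ii) and $\|r_*\|_n=O_P(1)$ now give

$$\langle f_\lambda,r_*\rangle_n\le\mathbb E[ef_\lambda]+o_P(1).\tag{10}$$

*Step 3: the residuals converge.* By $\Lambda(r)\ge\frac12r^\top A_\pi r$ and Lemma C.3,

$$
\begin{aligned}
J(r_*)/n&\ge\tfrac{\tau^2}2\|r_*\|_n^2-\langle y,r_*\rangle_n-o_P(1)\\
&=\tfrac{\tau^2}2\|r_*-e\|_n^2-\tfrac{\tau^2}2\|e\|_n^2-\langle f_\lambda,r_*\rangle_n-o_P(1).
\end{aligned}
$$

Comparing with (9) and (10) shows that $\|r_*-e\|_n=o_P(1)$.

*Step 4: $\hat g_*$ converges out of sample.* Let $u_t(x)=\sigma_\mu^2\Psi_t(x)^\top\boldsymbol\Psi_t^\top r_*$, so that $\hat g_*=\int u_t\,dq_*$. The vector of leaf values of $u_t$ has norm $\sigma_\mu(r_*^\top A_tr_*)^{1/2}$.

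By (3), $q_*=c\pi+q'$, where $c=e^{-\Lambda(r_*)/T}$ and $q'$ is a nonnegative measure of mass $1-c=O_P(n/T)$. For $h=\int u_t\,dq'$, Cauchy–Schwarz gives

$$W(h)\lesssim\sigma_\mu\sqrt{(1-c)R_*}=O_P(\sqrt\zeta).$$

Let $b=c\kappa\sigma_\mu^2\mathbf 1^\top r_*$. Applying the two parts of Lemma C.3 to $c\int u_t\,d\pi$ gives

$$\|\hat g_*-b-h\|_\rho=o_P(1),\qquad\|\hat g_*-b-h-(\tau^2-1)r_*\|_n=o_P(1).$$

On the design, $\hat g_*=y-r_*$. So, in the norm $\|\cdot\|_n$,

$$b+h=y-\tau^2r_*+o_P(1)=f_\lambda+o_P(1),$$

by Step 3. In particular $|b|\le\|b+h\|_n+W(h)=O_P(\sqrt\zeta)$.

Take $f$ as in Lemma C.1(ii) and apply Lemma C.2 to $b+h-f$. Since $\zeta\gamma\to0$, we get $\|b+h-f\|_\rho\le\eta+o_P(1)$. Hence $\|\hat g_*-f_\lambda\|_\rho=o_P(1)$.

*Step 5: transfer to BART.* Let $\Pi_1$ be the posterior law of one tree. Exchangeability, superadditivity of KL with respect to a product measure, and (7) give

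$$K_1:=\mathrm{KL}(\Pi_1\|q_*)\le4\mathcal E/T=O_P(\zeta/T).$$

With $\delta=M_{\mathbf t}^{-1}y-r_*$, we can write $\hat g_{\mathrm{BART}}-\hat g_*=h_1+h_2$, where

$$
h_1=\int u_t\,d(\Pi_1-q_*),\qquad h_2=\mathbb E_\Pi\Big[\frac{\sigma_\mu^2}T\sum_j\Psi_{t_j}^\top\boldsymbol\Psi_{t_j}^\top\delta\Big].
$$

For every $x$ we have $|u_t(x)|\le\bar u:=\sigma_\mu^2\sqrt n\|y\|=O_P(a)$ and $\int u_t(x)^2dq_*\le\sigma_\mu^2R_*$. Apply Donsker–Varadhan to $\pm\alpha u_t(x)$ with $0<\alpha\le1/\bar u$, using $e^z\le1+z+z^2$ for $|z|\le1$. This gives $|h_1(x)|\le K_1/\alpha+\alpha\sigma_\mu^2R_*$. Optimizing over $\alpha$,

$$\|h_1\|_\infty\le\bar uK_1+2\sqrt{\sigma_\mu^2R_*K_1}=O_P(\zeta^2/n+\zeta/\sqrt n)=o_P(1).$$

By Cauchy–Schwarz and (7),

$$W(h_2)\lesssim\sigma_\mu\mathbb E_\Pi(\delta^\top A_{\mathbf t}\delta)^{1/2}\le\sigma_\mu(\mathbb E_\Pi H)^{1/2}=O_P(\sqrt\zeta).$$

Theorem 3.1 gives $\|h_2\|_n\le\sqrt{4\mathcal E/n}+\|h_1\|_\infty=o_P(1)$. Lemma C.2 then gives $\|h_2\|_\rho=o_P(1)$. With Step 4, this proves $\|\hat g_{\mathrm{BART}}-f_\lambda\|_\rho=o_P(1)$.

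*Step 6: the sample lasso.* Let $\lambda>0$. Comparison with the zero function shows that $\|\hat f_\lambda\|_{\mathrm{tree}}$ and $\|\hat f_\lambda\|_n$ are $O_P(1)$, and hence so is $W(\hat f_\lambda)$. Up to terms free of $f$, the sample objective is

$$\tfrac12\|f-f_\lambda\|_n^2+\tau^2\{\lambda\|f\|_{\mathrm{tree}}-\langle e,f\rangle_n\}.$$

At $f=\hat f_\lambda$, the term in braces is at least $-o_P(1)$, by Lemmas C.1(i) and C.2. At the $f$ of Lemma C.1(ii), the whole expression is at most $O(\eta)+o_P(1)$. So $\|\hat f_\lambda-f_\lambda\|_n=o_P(1)$. Lemma C.2 converts this to the norm $\|\cdot\|_\rho$ as in Step 4.

*Step 7: parts (a) and (b).* We have $\hat g_\pi=\sigma_\mu^2\sum_i\bar k(\cdot,x_i)(M_\pi^{-1}y)_i$. By Lemma C.3 and Cauchy–Schwarz, this is within $o_P(1)$ of a constant in $L^2(\rho)$. With probability $1-O(T/p)\to1$, none of $T$ prior trees uses a relevant covariate. In that case $\hat g_{\mathrm{RF}}(X)$ and $g_0(X)$ are independent at a new point $X$, given the data and the trees. This proves (a).

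By Pinsker's inequality, the total variation distance between $\Pi_1$ and $\pi$ is at most $\sqrt{K_1/2}+(1-c)=o_P(1)$. This proves (b). ∎
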